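\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}

\title{The Effective Number of Parameters in Multi-Relational Network Recovery with an Arbitrary Bounded Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a network with $N$ entities and $K$ relations from about $n$ uniformly sampled edges. The log odds of an edge is an arbitrary bounded function of latent attributes, with no smoothness, compactness or bound on the dimension. Let $m^*(n)$ be the least $m$ for which the minimax Kullback--Leibler risk is at most $m/n'$ at every sample size $1\le n'\le n$. We define a shattering dimension $m_\phi(n)$ of block submodels and prove that $1+m^*(n)$ and $1+m_\phi(n)$ agree up to a factor $(\log NK)^{O(\log\log NK)}$. If the model is closed under halving the scores, $m^*(n)$ can be replaced by $n$ times the minimax risk. For a fixed non-constant score and a sampling rate of at most $1/2$, we also show that the threshold for consistency is one of eight functions of $N$ and $K$, and that one estimator attains it without knowing the score. The estimators are not computationally efficient.
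\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-relational network (MRN) records which of $K$ relations hold between each ordered pair of $N$ entities. Knowledge bases such as WordNet \citep{miller} are the standard example. The unobserved part of such a network is usually predicted with a latent variable model in the tradition of \citet{hoff}. Entity $i$ has an attribute $\theta_i$, relation $k$ has an attribute $w_k$, and the edge $(i,j,k)$ is present with log odds $\phi(\theta_i,\theta_j,w_k)$. Many score functions $\phi$ are in use \citep{nickel,bordes,yang}, and they are fitted in hundreds of dimensions.

\citet{wang} asked to what extent the edge probabilities can be recovered from $n$ sampled edges when $\phi$ is generic. For a Lipschitz score with $m$ parameters in Euclidean balls, they bounded the risk of maximum likelihood by $O(\frac mn\log\frac nm)$. \citet{liu} proved bounds in which $m$ is replaced by the pseudo-dimension of the model. Both counts can exceed the correct one by a power of $N$, as we will see. The lower bound of \citet{wang} assumes that the edge probability is locally injective in $(\theta_i,\theta_j,w_k)$, which no continuous score on Euclidean balls satisfies. Matching bounds are known for particular classes, such as block models and smooth graphons \citep{gao,klopp} and, up to logarithms, completely observed analytic tensors \citep{lee}. General theory expresses the rate through the metric entropy of the entire model \citep{yangbarron}, but does not say which property of $\phi$ determines that entropy.

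This paper identifies the property. Divide the heads, tails and relations into $t_1$, $t_2$ and $t_3$ groups, and give the members of a group the same attribute. Each block of the resulting network receives about $n/(t_1t_2t_3)$ observations, so its score has a standard error of order $\sqrt{t_1t_2t_3/n}$. Let $m_\phi(n)$ be the largest number of blocks, over all such divisions, whose scores the model can move up or down independently by one standard error. For every bounded score we prove that the minimax risk is at most $(1+m_\phi(n))/n$ times a subpolynomial factor in $NK$. We also prove a matching lower bound. It holds at every sample size if the model is closed under halving the scores, and for the running maximum of $n$ times the risk in general. Block submodels are the usual source of lower bounds for networks, and the theorem says that they never lose more than a subpolynomial factor.

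Three consequences follow. First, for a fixed non-constant bounded score and a sampling rate of at most $1/2$, the number of observations needed for consistency has one of only eight orders in $N$ and $K$. Second, a single estimator attains this threshold for all scores with a given bound. At the level of consistency, this answers the question of \citet{wang} on choosing $\phi$ from the data. Third, rates in high dimension reduce to short counting arguments. For the general bilinear model with norm constraints and dimension at least $N+K$, the rate is $(N/n)^{1/2}+(K/n)^{1/3}$ up to a subpolynomial factor, while maximum likelihood is inconsistent for $N+K\ll n\ll NK$.

The upper bound is the main difficulty. The quantity $m_\phi(n)$ constrains only small subarrays, and the full model may still fit almost any labeling of the observed edges. Uniform convergence is therefore unavailable. We instead reconstruct an array from approximations to three thin slabs, and repeat this on the slabs until all pieces are small. The pieces resemble the hyperbolic cross of sparse grid approximation \citep{smolyak}. The errors in a slab may depend on the rows that were sampled. We control this dependence by re-encoding the slab with the weighted majority algorithm \citep{lw}.

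The closest structural results concern arrays that omit a fixed pattern. Graphs of bounded VC dimension are approximately block constant \citep{afn,ls}. \citet{ct20,ct25} extended this to higher-order arrays under higher-arity VC conditions. \citet{cm} characterized by such a condition when completion is possible, and \citet{hms} characterized uniform estimation on product spaces. The covering argument behind our eight thresholds is close in content to the theorem of \citet{ct20}. Our main theorem is of a different kind: it allows the score to change with the network, treats all shapes and scales together, and gives matching rates.

Section \ref{sec:setup} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:examples} works out examples, and Section \ref{sec:discussion} discusses limitations.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

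We write $[N]=\{1,\ldots,N\}$, $a\vee b=\max\{a,b\}$ and $\sigma(a)=e^a/(1+e^a)$. The Kullback--Leibler (KL) divergence between Bernoulli laws is $D(p\|q)$. The letter $c$ denotes a positive absolute constant, and $c_C$ a positive constant depending only on $C$. Both may change between occurrences.

A \emph{shape} is a triple $t=(t_1,t_2,t_3)$ of positive integers. Its box is $[t]=[t_1]\times[t_2]\times[t_3]$ and its volume is $|t|=t_1t_2t_3$. Shapes are compared coordinatewise. For real arrays $A,Z$ on $[t]$, put
\[
d_\delta(A,Z)=\frac{\#\{\mu:|A_\mu-Z_\mu|>\delta\}}{|t|},\qquad
\MSE(A,Z)=\frac1{|t|}\sum_\mu(A_\mu-Z_\mu)^2 .
\]

\subsection{Model}

Let $N\ge2$, $K\ge1$ and $\Lambda=[N]\times[N]\times[K]$. The entity space $\cE$ and the relation space $\cR$ are arbitrary nonempty sets, and the score is a function $\phi:\cE^2\times\cR\to\mathbb R$. The following is the only standing assumption.

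\begin{assumption}\label{as:bounded}
$|\phi|\le C$ for some $C\ge2$.
\end{assumption}

A parameter $x=(\theta_1,\ldots,\theta_N,w_1,\ldots,w_K)\in\Theta=\cE^N\times\cR^K$ defines
\[
\Phi_{ijk}(x)=\phi(\theta_i,\theta_j,w_k),\qquad M_\lambda(x)=\sigma(\Phi_\lambda(x)).
\]
The true parameter is $x^*$, and $M^*=M(x^*)$. The edge indicators $Y_\lambda$ are independent Bernoulli variables with means $M^*_\lambda$. Each $\lambda$ enters the observed set $\cS$ with probability $\gamma$, independently of everything else. The data are $\cS$ and $(Y_\lambda)_{\lambda\in\cS}$, and $n=\gamma|\Lambda|$ is the expected sample size.

For a shape $t$, let $\cA(t)$ be the set of all arrays
\[
\big(\phi(\theta_i,\theta'_j,w_k)\big)_{(i,j,k)\in[t]},\qquad \theta_i,\theta'_j\in\cE,\ w_k\in\cR .
\]
These sets are closed under reindexing. That is, for any maps $p_s:[t_s]\to[T_s]$, $s=1,2,3$,
\begin{equation}\label{eq:reindex}
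A\in\cA(T)\quad\Longrightarrow\quad A\circ p=\big(A_{p_1(i),p_2(j),p_3(k)}\big)\in\cA(t).
\end{equation}

\begin{definition}
A set $H\subset[t]$ is \emph{$\delta$-shattered} if there are numbers $(y_\mu)_{\mu\in H}$ such that for every $\xi\in\{-1,1\}^H$ some $A\in\cA(t)$ satisfies $\xi_\mu(A_\mu-y_\mu)\ge\delta$ for all $\mu\in H$. Let $V(t,\delta)$ be the largest size of such a set. The \emph{block dimension} is
\begin{equation}\label{eq:blockdim}
m_\phi(n)=\max_{t\le(N,N,K)}V\Big(t,\sqrt{|t|/n}\Big).
\end{equation}
\end{definition}

\begin{remark}
$V(t,\delta)$ is the fat-shattering dimension \citep{ks} of $\cA(t)$. The classical complexity of the model is essentially $V((N,N,K),\delta)$. In \eqref{eq:blockdim}, a $\delta$-shattered set counts only if it fits in a box of volume at most $n\delta^2$. The function $m_\phi$ is nondecreasing.
\end{remark}

\subsection{Estimation}

Fix an order on $\Lambda$ and a probability distribution $\pi$ on a countable set of real arrays indexed by $\Lambda$. Let $\mathcal L_\lambda(Z)$ be the likelihood of the observed edges preceding $\lambda$ when the scores are $Z$. We use the sequential posterior mean
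\begin{equation}\label{eq:estimator}
\hat M_\lambda=\frac{\sum_Z\pi(Z)\,\mathcal L_\lambda(Z)\,\sigma(Z_\lambda)}{\sum_Z\pi(Z)\,\mathcal L_\lambda(Z)},\qquad\lambda\in\Lambda .
\end{equation}
This form of estimator is standard \citep{yangbarron}. The work lies in constructing $\pi$.

\subsection{Evaluation criteria}

The loss and the minimax risk are
\[
L(\hat M,M^*)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}D(M^*_\lambda\|\hat M_\lambda),\qquad
R(n)=\inf_{\hat M}\sup_{x^*\in\Theta}E\,L(\hat M,M^*).
\]
Here $N$ and $K$ are held fixed and $n$ varies through $\gamma$. The \emph{effective number of parameters} is
\[
m^*(n)=\sup_{1\le n'\le n}n'R(n').
\]
Taylor's formula gives
\begin{equation}\label{eq:sandwich}
\tfrac12\sigma'(C)(a-b)^2\le D(\sigma(a)\|\sigma(b))\le\tfrac18(a-b)^2,
\end{equation}
where the first inequality requires $a,b\in[-C,C]$. Clipping estimated scores to $[-C,C]$ does not increase the loss, so all results transfer to the mean squared error of the scores. The sample space is finite, and hence a clipped minimax estimator exists by compactness.

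\section{Main Results}\label{sec:main}

The bounds in Sections \ref{sec:upper} and \ref{sec:lower} are non-asymptotic. In particular, $\phi$, $\cE$ and $\cR$ may depend on $N$ and $K$. Section \ref{sec:extensions} treats a fixed score. Proofs are in the Appendix.

\subsection{Upper bounds}\label{sec:upper}

\begin{definition}
An \emph{$(h,\delta,\eps)$-cover} of $\cA(t)$ is a set $\cZ$ of at most $e^h$ real arrays on $[t]$ such that every $A\in\cA(t)$ has $d_\delta(A,Z)\le\eps$ for some $Z\in\cZ$.
\end{definition}

Given shapes $T$ and $t$, the \emph{slab} $T^{(s)}$ is the shape obtained from $T$ by replacing $T_s$ with $t_s$. The key lemma says that if the model is compressible on the box $[t]$, then covers of the slabs yield a cover of the whole array.

\begin{lemma}\label{lem:glue}
Let $h\ge1$, $0<\delta\le C$ and $0<\eps\le1$. Suppose that $\cA(t)$ has an $(\eps|t|,\delta,\eps)$-cover, and that $\cA(T^{(s)})$ has an $(h,\delta,\eps)$-cover for each $s$ with $t_s>1$. Then $\cA(T)$ has a
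\[
\Big(c_0h\log\frac{eC}{\delta\eps},\ c_0\delta,\ c_0\eps\Big)\text{-cover},\qquad c_0=3040 .
\]
The same holds for any family of arrays with entries in $[-C,C]$ that satisfies \eqref{eq:reindex}.
\end{lemma}

Write $\ell=\log(C|\Lambda|)$. Applying Lemma \ref{lem:glue} recursively to depth $O(\log\ell)$ gives a cover at each scale.

\begin{lemma}\label{lem:scale}
Let $1\le n\le|\Lambda|$, $n^{-1/2}\le\delta\le C$ and $\bar m=1+m_\phi(n)$. Then $\cA(N,N,K)$ has a $\big(\Gamma\bar m,\ \Gamma\delta,\ \Gamma\bar m/(n\delta^2)\big)$-cover, where $\Gamma=\exp\{c\log^2\ell\}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:bounded}, for every $1\le n\le|\Lambda|$ there is an estimator of the form \eqref{eq:estimator} such that
\[
\sup_{x^*\in\Theta}E\,L(\hat M,M^*)\le\exp\big\{c\,(\log\log(C|\Lambda|))^2\big\}\,\frac{1+m_\phi(n)}{n}.
\]
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

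The second part of the next theorem uses the following condition.

\begin{assumption}\label{as:half}
For every $x\in\Theta$ there is $x'\in\Theta$ with $\Phi(x')=\Phi(x)/2$.
\end{assumption}

It holds for the distance, bilinear and combined scores of \citet{wang} on balls centered at the origin. It also holds for any neural score whose linear output layer is a parameter ranging over such a ball.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:bounded}, for every $1\le n\le|\Lambda|$,
\[
m_\phi(n)\le c_C\log(2n)\,\{1+m^*(n)\}.
\]
If Assumption \ref{as:half} also holds, then $m_\phi(n)\le c_C\log(2n)\,\{1+nR(n)\}$.
\end{theorem}

Since $m_\phi$ is nondecreasing, the two theorems combine as follows.

\begin{corollary}\label{cor:main}
Under Assumption \ref{as:bounded}, for every $1\le n\le|\Lambda|$,
\[
\frac1{c_C\log(2n)}\ \le\ \frac{1+m^*(n)}{1+m_\phi(n)}\ \le\ \exp\big\{c\,(\log\log(C|\Lambda|))^2\big\}.
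\]
If Assumption \ref{as:half} also holds, the same is true with $nR(n)$ in place of $m^*(n)$.
\end{corollary}

\begin{remark}
The last statement needs some assumption. If $\cR=\{-1,1\}$ and $\phi(\theta,\theta',w)=w$, then $m_\phi(n)=K$ for $n\ge K$, while $R(n)$ decays exponentially in $n/K$.
\end{remark}

\subsection{Extensions}\label{sec:extensions}

\subsubsection{Thresholds for consistency}

We now fix $\phi$. A uniformly bounded family of scores of growing dimension is included, as long as its members are restrictions of one score on a larger space. In this setting the threshold for consistency can be found with no logarithmic loss.

For a nonempty $F\subset\{1,2,3\}$, let $t^F(u)$ be the shape with sides $u$ on $F$ and $1$ elsewhere. Call $F$ \emph{free} if there is $\delta>0$ such that the entire box $[t^F(u)]$ is $\delta$-shattered for every $u$. A singleton is free exactly when $\phi$ depends on that argument, so a non-constant score has a free set. Put $(N_1,N_2,N_3)=(N,N,K)$ and
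\[
N_F=\prod_{s\in F}N_s,\qquad n_\phi=\max_{F\text{ free}}N_F .
\]

\begin{theorem}\label{thm:threshold}
Let $\phi$ be a fixed non-constant score satisfying Assumption \ref{as:bounded}. Along any sequence of $(N,K,\gamma)$ with $\gamma\le1/2$, we have $R(n)\to0$ if and only if $n/n_\phi\to\infty$. The threshold $n_\phi$ is one of
\[
N,\quad K,\quad N\vee K,\quad N^2,\quad N^2\vee K,\quad NK,\quad N^2\vee NK,\quad N^2K,
\]
and all eight cases occur.
\end{theorem}

In the last case, uniformly consistent recovery is impossible.

\subsubsection{Unknown score functions}

\begin{theorem}\label{thm:adapt}
There is an estimator that depends only on the data, $N$, $K$ and $C$ and has the following property. For every fixed non-constant score with $|\phi|\le C$, on any latent spaces,
\[
\sup_{x^*\in\Theta}E\,L(\hat M,M^*)\to0\qquad\text{whenever }n/n_\phi\to\infty .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

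\subsection{Scores whose slices are inner products}

\begin{corollary}\label{cor:slice}
Let $U\ge1$. Suppose that, whenever one of its three arguments is fixed, $\phi$ can be written as $\langle f(\cdot),g(\cdot)\rangle$ in the other two, where $f$ and $g$ take values in the ball of radius $U$ of a Hilbert space. Then $m_\phi(n)\le c\,U^{8/3}(N+K)^{1/3}n^{2/3}$. For fixed $U$ and $n\ge1$, it follows that
\[
R(n)\le|\Lambda|^{o(1)}\Big(\frac{N+K}n\Big)^{1/3}\qquad\text{as }|\Lambda|\to\infty .
\]
\end{corollary}

The factorizations of different slices need not be related. The three scores of \citet{wang} satisfy the hypothesis with $U$ depending on the radius of the parameter balls but not on their dimension. Indeed, each expands into a bounded number of inner products of coordinatewise products and bounded functions of one argument. The next example shows that the exponent $1/3$ cannot be improved under this hypothesis.

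\subsection{The general bilinear model}

Let $\phi(\theta,\theta',W)=\theta^TW\theta'$, as in \citet{nickel}. Take $\cE$ to be the unit ball of $\mathbb R^d$ and $\cR$ the set of $d\times d$ matrices of operator norm at most one, with $d\ge N+K$. Assumption \ref{as:half} holds.

\begin{corollary}\label{cor:bilinear}
In this model, for $N+K\le n\le|\Lambda|$, the block dimension lies between two absolute multiples of $(Nn)^{1/2}+K^{1/3}n^{2/3}$. Hence, as $N\to\infty$,
\[
R(n)=|\Lambda|^{o(1)}\big\{(N/n)^{1/2}+(K/n)^{1/3}\big\}.
\]
\end{corollary}

Taking $\theta_i=e_i$ and diagonal $W_k$ shows that the $NK$ edges $(i,i,k)$ are $1$-shattered. Bounds based on the pseudo-dimension or on the number of parameters are therefore uninformative for $n\le NK$. Maximum likelihood itself fails in this range, for the same reason that the empirical mean fails on permutation graphs in \citet{hms}.

\begin{proposition}\label{prop:mle}
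In the same model, let the true parameters be $\theta_i=e_1$ and $W_k=I$. Suppose that $n/(N+K)\to\infty$ and $n/(NK)\to0$. With probability tending to one, every maximizer $\hat x$ of the likelihood has $L(M(\hat x),M^*)\ge c$.
\end{proposition}

\subsection{The eight thresholds}

All cases of Theorem \ref{thm:threshold} occur with $\cE=\cR=\mathbb R$, as Table \ref{tab} shows.

\begin{table}[htb]
\centering
\caption{Scores $\phi(\theta,\theta',w)$ and their thresholds.}\label{tab}
\begin{tabular}{ll|ll}
\hline
Score & $n_\phi$ & Score & $n_\phi$\\
\hline
$\cos\theta$ & $N$ & $\cos(\theta\theta')+\cos w$ & $N^2\vee K$\\
$\cos w$ & $K$ & $\cos(\theta w)$ & $NK$\\
$\cos\theta+\cos w$ & $N\vee K$ & $\cos(\theta\theta')+\cos(\theta w)$ & $N^2\vee NK$\\
$\cos(\theta\theta')$ & $N^2$ & $\cos(\theta\theta'w)$ & $N^2K$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:discussion}

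For a bounded score and uniform sampling, the effective number of parameters of an MRN is determined, up to a subpolynomial factor, by the blocks that the model can move independently by one standard error.

Several questions remain. We do not know whether the factor in Theorem \ref{thm:upper} can be reduced to a fixed power of the logarithm. Our proof loses one logarithm at each level of the recursion. The constant in Theorem \ref{thm:lower} grows exponentially with $C$, so the bounds need not match when the edge probabilities are polynomially small. Uniform sampling is used in an essential way. Finally, our estimators average over exponentially many arrays, and we make no claim about polynomial-time recovery.

\appendix
\section*{Appendix}

We begin with three auxiliary lemmas. The first is a standard redundancy bound. The second is due to \citet{abch}; see \citet[Theorem 12.8]{ab} for this form.

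\begin{lemma}\label{lem:mixture}
For every $Z$ with $\pi(Z)>0$, the estimator \eqref{eq:estimator} satisfies
\[
E\,L(\hat M,M^*)\le\frac1n\log\frac1{\pi(Z)}+\frac18\MSE(\Phi(x^*),Z).
\]
\end{lemma}

\begin{proof}
Let $P_Z$ be the law of the data under scores $Z$, let $P^*$ be the true law, and put $\bar P=\sum_Z\pi(Z)P_Z$. For an observed edge $\lambda$, the number $\hat M_\lambda$ is the $\bar P$-probability of $Y_\lambda=1$ given the earlier observations. Under $P^*$ it is independent of $Y_\lambda$ and of the event $\lambda\in\cS$. The chain rule therefore gives $\mathrm{KL}(P^*\|\bar P)=nE\,L(\hat M,M^*)$. Since $\bar P\ge\pi(Z)P_Z$, this is at most $\log(1/\pi(Z))+nL(\sigma(Z),M^*)$. Now use \eqref{eq:sandwich}.
\end{proof}

\begin{lemma}\label{lem:abch}
For $0<\delta\le C$, the set $\cA(t)$ has an $(h,4\delta,0)$-cover with
\[
h=c\,\{1+V(t,\delta)\}\log^2(2C|t|/\delta).
\]
\end{lemma}

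The third lemma turns any cover into an approximation that does not look ahead. Let $G_\delta$ be the set of multiples of $\delta$ within $\delta/2$ of $[-C,C]$.

\begin{lemma}\label{lem:seq}
Suppose that $\cA(T)$ has an $(h,\delta,\eps)$-cover, with $h,\delta,\eps>0$. Fix a linear order on $[T]$. Let $Q\subset[T]$ contain each index independently with probability $\beta=\min\{1,h/(\eps|T|)\}$. To each $A\in\cA(T)$ and each $Q$ one can associate a \emph{record} $\rho\subset Q\times G_\delta$ and an array $B$ such that
\begin{enumerate}
\item[(i)] $B$ is determined by $Q$ and $\rho$;
\item[(ii)] $B_\mu$ depends on $A$ only through the entries at $\mu$ and before;
\item[(iii)] $E|Q|\le h/\eps$, $E|\rho|\le6h$ and $E\,d_\delta(A,B)\le6\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each member $Z$ of the cover weight one, and visit the indices in order. At $\mu$, let $z_\mu$ be the smallest weighted median of the values $Z_\mu$. If $\mu\in Q$ and $|A_\mu-z_\mu|>\delta$, make a correction: let $B_\mu$ be a nearest multiple of $\delta$ to $A_\mu$, add $(\mu,B_\mu)$ to $\rho$, and halve the weight of every $Z$ with $(Z_\mu-z_\mu)(B_\mu-z_\mu)\le0$. Otherwise set $B_\mu=z_\mu$. Properties (i) and (ii) and the bound on $E|Q|$ are immediate.

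Fix $Z^*$ in the cover with $d_\delta(A,Z^*)\le\eps$. Let $k$ be the number of $\mu\in Q$ with $|A_\mu-Z^*_\mu|>\delta$, so that $Ek\le h$. At a correction, $B_\mu-z_\mu$ has the sign of $A_\mu-z_\mu$. Hence $Z^*$ is halved only at indices counted by $k$. Each correction multiplies the total weight by at most $3/4$. Thus $2^{-k}\le e^h(3/4)^{|\rho|}$, and
\[
E|\rho|\le\frac{(1+\log2)h}{\log(4/3)}\le6h .
\]
If $\beta=1$, then $d_\delta(A,B)=0$. If $\beta<1$, we use that $z_\mu$ is independent of the event $\mu\in Q$:
\[
6h\ge E|\rho|=\beta\sum_\mu P(|A_\mu-z_\mu|>\delta)\ge\frac h\eps\,E\,d_\delta(A,B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
Fix $A\in\cA(T)$, and let $\cZ$ be the given cover of $\cA(t)$.

\emph{Step 1: sampling the slabs.} Let $p_s(j)$, for $s\in\{1,2,3\}$ and $j\in[t_s]$, be independent and uniform on $[T_s]$. Put $a=A\circ p\in\cA(t)$. Let $A^s\in\cA(T^{(s)})$ be obtained from $A$ by applying $p_s$ on axis $s$ only.

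If $t_s>1$, apply Lemma \ref{lem:seq} to $A^s$, with an independent set $Q_s$ and an order in which the coordinate on axis $s$ is nondecreasing. This gives a record $\rho_s$ and an array $B^s$. By (ii),
\begin{equation}\label{eq:causal}
\text{the entries $B^s_\mu$ with $\mu_s<j$ do not depend on $p_s(j)$.}
\end{equation}
Let $b^s$ be the array on $[t]$ obtained from $B^s$ by applying the other two maps $p_{s'}$. Those maps are independent of $(A^s,B^s)$ and send $A^s$ to $a$. Therefore
\begin{equation}\label{eq:source}
E\,d_\delta(a,b^s)=E\,d_\delta(A^s,B^s)\le6\eps .
\end{equation}
If $t_s=1$, set $b^s=a$ and $Q_s=\rho_s=\emptyset$.

\emph{Step 2: prediction inside the box.} A prefix of length $s\in\{0,1,2,3\}$ is an element $\nu$ of $[t_1]\times\cdots\times[t_s]$. For arrays $y,y'$ on $[t]$, let $k_\nu(y,y';\eta)$ count the indices $\mu$ that begin with $\nu$ and have $|y_\mu-y'_\mu|>\eta$.

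We define a distribution $\pi_\nu$ on $\cZ$ for each prefix. For the empty prefix it is uniform. If $\nu$ has length $s-1$ and $j\in[t_s]$, set
\begin{equation}\label{eq:weights}
\pi_{\nu j}(Z)\propto\pi_\nu(Z)\exp\Big\{-\sum_{j'<j}k_{\nu j'}(Z,b^s;2s\delta)\Big\}.
\end{equation}
For $\tau\in[t]$, let $\hat a_\tau$ be the smallest median of $Z_\tau$ under $\pi_\tau$. Note that $\hat a_\tau$ uses $b^s_\mu$ only for indices with $\mu_s<\tau_s$.

To bound the error of $\hat a$, put
\[
\Psi_\nu(y,\eta)=-\log\sum_{Z\in\cZ}\pi_\nu(Z)\exp\{-k_\nu(Z,y;\eta)\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:switch}
\Psi_\nu(y,\eta+\delta)\le\Psi_\nu(y',\eta)+k_\nu(y,y';\delta).
\end{equation}
The normalizing constants in \eqref{eq:weights} telescope, so for $\nu$ of length $s-1$,
\begin{equation}\label{eq:telescope}
\sum_{j\in[t_s]}\Psi_{\nu j}(b^s,2s\delta)=\Psi_\nu(b^s,2s\delta).
\end{equation}
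Let $S_s$ be the sum of $\Psi_\nu(a,(2s+1)\delta)$ over the prefixes of length $s$. Pass from $a$ to $b^s$ by \eqref{eq:switch}, apply \eqref{eq:telescope}, and pass back to $a$ by \eqref{eq:switch}. The result is
\[
S_s\le S_{s-1}+2|t|\,d_\delta(a,b^s),\qquad s=1,2,3.
\]
The covering property gives $S_0\le\log|\cZ|+\eps|t|\le2\eps|t|$. With \eqref{eq:source}, we obtain $ES_3\le38\eps|t|$.

If $|\hat a_\tau-a_\tau|>7\delta$, then $|Z_\tau-a_\tau|>7\delta$ with $\pi_\tau$-probability at least $1/2$. In that case $\Psi_\tau(a,7\delta)\ge(1-e^{-1})/2>1/4$. All terms of $S_3$ are nonnegative, so
\begin{equation}\label{eq:inbox}
E\,d_{7\delta}(a,\hat a)\le152\eps .
\end{equation}

\emph{Step 3: prediction on the whole array.} Let $\tau$ be uniform on $[t]$ and independent of $p$ and $Q=(Q_1,Q_2,Q_3)$. For $\lambda\in[T]$, let $p^\lambda$ be obtained from $p$ by replacing $p_s(\tau_s)$ with $\lambda_s$ for each $s$. Define $\hat A_\lambda$ as the value of $\hat a_\tau$ when Steps 1 and 2 are run with $p^\lambda$ and $Q$.

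That computation reads $B^s_\mu$ only for $\mu_s<\tau_s$, and reads nothing from an axis with $t_s=1$. By \eqref{eq:causal}, the entries read are the same as in the original run with $p$. Hence the entire array $\hat A$ is determined by $(p,Q,\tau)$ and the three original records $\rho_1,\rho_2,\rho_3$.

If $\lambda$ is uniform on $[T]$ and independent of the rest, then $(p^\lambda,Q,\tau)$ has the law of $(p,Q,\tau)$. Also $(A\circ p^\lambda)_\tau=A_\lambda$. Thus \eqref{eq:inbox} gives $E\,d_{7\delta}(A,\hat A)\le152\eps$.

\emph{Step 4: counting.} By seven applications of Markov's inequality, with probability at least $3/10$,
\begin{equation}\label{eq:good}
d_{7\delta}(A,\hat A)\le1520\eps,\qquad|Q_s|\le10h/\eps,\qquad|\rho_s|\le60h\quad(s=1,2,3).
\end{equation}
Let $\cP\subset\cA(T)$ be a nonempty finite set whose members have pairwise $d_{14\delta}>3040\eps$. The law of $(p,Q,\tau)$ does not depend on $A$. So some realization satisfies \eqref{eq:good} for at least $3|\cP|/10$ members. These members have distinct arrays $\hat A$, and therefore distinct triples of records.

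A set of size at most $u$ has at most $(eu/k)^k$ subsets of size at most $k$, for $0<k\le u$. Since $|G_\delta|\le4C/\delta$, we may take $k=60h$ and $u=60hC/(\delta\eps)$. It follows that
\[
|\cP|\le\frac{10}3\Big(\frac{eC}{\delta\eps}\Big)^{180h}.
\]
A maximal $\cP$ is the required cover. Only \eqref{eq:reindex} and the bound $C$ were used.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
All shapes in this proof are at most $(N,N,K)$. Put $v=n\delta^2\ge1$. If $|t|\le v$, then $\delta\ge\sqrt{|t|/n}$ and hence $V(t,\delta)\le m_\phi(n)$. By Lemma \ref{lem:abch}, $\cA(t)$ has an $(h,4\delta,0)$-cover with $h=c\bar m\ell^2\ge1$.

If $|t|\ge v$, bisect the box repeatedly until every piece has volume at most $v$. Each half has at least a third of the volume of its parent, so there are at most $3|t|/v$ pieces. Combining their covers shows that
\begin{equation}\label{eq:tile}
\cA(t)\text{ has a }(3h|t|/v,\ 4\delta,\ 0)\text{-cover whenever }|t|\ge v .
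\end{equation}
For $j\ge0$ define
\[
q_j=64^{(6/5)^j},\qquad h_j=192h(3c_0\ell)^j,\qquad\delta_j=4c_0^j\delta,\qquad\eps_j=3c_0^jh/v .
\]
We claim that $\cA(T)$ has an $(h_j,\delta_j,\eps_j)$-cover whenever $|T|\le q_jv$. The case $j=0$ has just been shown.

Assume the claim for $j$, and let $q=|T|/v$ lie in $(q_j,q_{j+1}]$. If $\delta_j>C$ or $\eps_j>1$, the zero array is a cover, so suppose otherwise. Set $t_s=\lceil T_s/q^{1/3}\rceil$. Then $t\le T$ and $|t|\ge v$, so \eqref{eq:tile} gives an $(\eps_j|t|,\delta_j,\eps_j)$-cover of $\cA(t)$. If $t_s>1$, then $t_s\le2T_s/q^{1/3}$, and $q\ge64$ gives
\[
|T^{(s)}|/v\le2q^{2/3}\le q^{5/6}\le q_j .
\]
The induction hypothesis thus covers the slabs. Moreover, $\log\{eC/(\delta_j\eps_j)\}\le\log(eC^2n)\le3\ell$. Lemma \ref{lem:glue} now proves the claim for $j+1$.

Finally, $q_j\ge|\Lambda|$ for some $j\le c\log\ell$. For this $j$ the cover has the stated parameters.
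\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\delta_j=2^j/\sqrt n$ and $\eta_j=\Gamma\delta_j$. Let $J\ge0$ be the largest index with $\delta_J\le C$, so that $J+1\le c\ell$. For $0\le j\le J$, let $\cZ_j$ be the cover from Lemma \ref{lem:scale} at scale $\delta_j$.

Given one $Z^j\in\cZ_j$ for each $j$, combine them entrywise as follows. Start from $\tilde Z^{J+1}=0$, and let $\tilde Z^j_\lambda$ be the point nearest to $Z^j_\lambda$ in the interval of radius $\eta_{j+1}$ around $\tilde Z^{j+1}_\lambda$. Let $\cZ$ be the set of all resulting arrays $\tilde Z^0$. Then $\log|\cZ|\le(J+1)\Gamma\bar m$.

Let $A=\Phi(x^*)\in\cA(N,N,K)$, and choose $Z^j$ with $d_{\eta_j}(A,Z^j)\le\Gamma\bar m/(n\delta_j^2)$. Call $j\le J$ bad at $\lambda$ if $|Z^j_\lambda-A_\lambda|>\eta_j$. If no index from $j$ to $J$ is bad, then $|\tilde Z^j_\lambda-A_\lambda|\le\eta_j$. This follows by downward induction from $\eta_{J+1}>C$, because projecting onto an interval that contains $A_\lambda$ does not increase the distance to $A_\lambda$. If $j$ is the largest bad index, then
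\[
|\tilde Z^0_\lambda-A_\lambda|\le\eta_{j+1}+\sum_{i=1}^{j+1}\eta_i\le6\eta_j .
\]
Consequently,
\[
\MSE(A,\tilde Z^0)\le\eta_0^2+\sum_{j=0}^J36\eta_j^2\,\frac{\Gamma\bar m}{n\delta_j^2}\le37(J+1)\Gamma^3\frac{\bar m}n .
\]
Apply Lemma \ref{lem:mixture} with $\pi$ uniform on $\cZ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t$ attain the maximum in \eqref{eq:blockdim}. Put $\delta=\sqrt{|t|/n}$ and $N'=\lfloor N/2\rfloor\ge N/3$. Cut each of the first two axes of $[t]$ into at most three intervals of length at most $N'$. One of the resulting boxes, of shape $t'\le t$, contains a $\delta$-shattered set $H$ with $|H|\ge m_\phi(n)/9$.

For each $\xi\in\{-1,1\}^H$, choose attributes that realize $\xi$. Give each head attribute to $\lfloor N'/t'_1\rfloor$ of the first $N'$ entities, each tail attribute to $\lfloor N'/t'_2\rfloor$ of the other entities, and each relation attribute to $\lfloor K/t'_3\rfloor$ relations. Use the same groups for all $\xi$, and fill in the remaining attributes arbitrarily. This defines $x^\xi\in\Theta$. The elements of $H$ correspond to disjoint blocks of at least $|\Lambda|/(72|t|)$ edges, and the score is constant on each block.

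Let $\xi$ be uniform, and let $X_0$ be data of expected size $n$ from $x^\xi$. Let $\hat\Phi$ be the scores of the clipped minimax estimator. Estimate $\xi_\mu$ by comparing the average of $\hat\Phi$ over the block with $y_\mu$, and let $r_\mu$ be the probability of error. Each error contributes at least $\delta^2/(72|t|)=1/(72n)$ to the mean squared error. By \eqref{eq:sandwich}, $\sum_\mu r_\mu\le c_CnR(n)$.

The binary entropy of $r$ is at most $r+\log(1+e^{-1})\le r+\log2-1/3$. The signs are independent, so Fano's inequality bounds the mutual information from below:
\begin{equation}\label{eq:info}
I(\xi;X_0)\ge\sum_{\mu\in H}\Big(\frac13-r_\mu\Big)\ge\frac{m_\phi(n)}{27}-c_CnR(n).
\end{equation}

For the reverse bound, put $J=\lfloor\log_2n\rfloor$. Let $X_0,\ldots,X_J$ be data sets that are independent given $\xi$, where $X_j$ has expected size $n_j$ and edge probabilities $M^{\xi,j}$. The chain rule gives
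\[
I(\xi;X_0)\le I(\xi;X_J)+\sum_{j<J}I(\xi;X_j\mid X_{j+1}).
\]
Mutual information is at most the expected divergence from any reference law. Hence, for any function $\tilde M$ of $X_{j+1}$,
\begin{equation}\label{eq:ref}
I(\xi;X_j\mid X_{j+1})\le n_jE\,L(\tilde M,M^{\xi,j}).
\end{equation}
Likewise $I(\xi;X_J)\le n_JE\,L(\frac12,M^{\xi,J})$, where $\frac12$ denotes the constant array.

For the first statement take $n_j=2^{-j}n$ and $M^{\xi,j}=M(x^\xi)$, and let $\tilde M$ be minimax at size $n_{j+1}$. Then \eqref{eq:ref} is at most $2n_{j+1}R(n_{j+1})\le2m^*(n)$, and $I(\xi;X_J)\le2\log2$. Combine this with \eqref{eq:info}.

For the second statement take $n_j=n$ and $M^{\xi,j}=\sigma(2^{-j}\Phi(x^\xi))$. These arrays belong to the model by Assumption \ref{as:half}. Let $\tilde M=\sigma(2\hat\Phi(X_{j+1}))$. By \eqref{eq:sandwich}, the bound \eqref{eq:ref} is at most $c_CnR(n)$, and $I(\xi;X_J)\le n4^{-J}C^2/8\le C^2$. Again combine this with \eqref{eq:info}.
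\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Sufficiency.} We prove the following claim by induction on $|F|$. For every $F\subset\{1,2,3\}$, $u\ge1$ and $\eps\in(0,1)$ there is $b\ge1$, independent of $N$ and $K$, such that $\cA(T)$ has a $(bn_\phi,\eps,\eps)$-cover whenever $T_s\le N_s$ for $s\in F$ and $T_s\le u$ for $s\notin F$.

If $F$ is empty or free, then $|T|\le u^3n_\phi$, and rounding the entries suffices. Otherwise put $\eps'=\eps/c_0$. For some $u_0$, the box $[t^F(u_0)]$ is not entirely $(\eps'/8)$-shattered. An $(\eps'/8)$-shattered subset of $[t^F(u')]$ therefore contains no product of $|F|$ sets of size $u_0$. By the theorem of \citet{erdos}, such a subset has $O(u'^{\,|F|-\kappa})$ elements for some $\kappa>0$ depending on $u_0$ and $|F|$. (The case $|F|=1$ is trivial. This use of the theorem follows \citealp{cpt}.) By Lemma \ref{lem:abch}, we can fix $u'$ so large that, for $t=t^F(u')$,
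\begin{equation}\label{eq:small}
\cA(t)\text{ has an }(\eps'|t|,\ \eps'/2,\ 0)\text{-cover.}
\end{equation}
For $s\in F$, the slab $T^{(s)}$ falls under the induction hypothesis for $(F\setminus\{s\},u\vee u',\eps')$. Lemma \ref{lem:glue} proves the claim.

Take $F=\{1,2,3\}$ and $T=(N,N,K)$, and clip the cover to $[-C,C]$. Every score array is then within mean squared error $\eps^2+4C^2\eps$ of the cover. Lemma \ref{lem:mixture} gives $R(n)\le bn_\phi/n+C^2\eps$. Since $\eps$ is arbitrary, $n/n_\phi\to\infty$ implies $R(n)\to0$.

\emph{Necessity.} Let $F$ be free at scale $\delta$, and let $u$ be large. Draw uniform signs $\xi$ on $[t^F(u)]$, which we identify with $[u]^F$. Choose attributes whose array $A^\xi$ realizes $\xi$. Give each entity $i\le N'$ one of the head attributes, each entity $j>N'$ one of the tail attributes, and each relation one of the relation attributes. The labels that select these attributes are independent and uniform.

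Fix $\lambda=(i,j,k)$ with $i\le N'<j$. Its score is $A^\xi_\mu$, where $\mu\in[u]^F$ lists the labels of the members of $\lambda$ in the positions $F$. At most $2|\Lambda|/N_F$ edges involve all of these members. Let $\Omega$ be the event that none of those edges is observed. Since $1-\gamma\ge4^{-\gamma}$ for $\gamma\le1/2$, we have $P(\Omega)\ge16^{-n/N_F}$.

Generate the edge indicators by comparing their means with independent uniform variables. Condition on those variables, on a set $\cS$ for which $\Omega$ holds, and on all labels other than $\mu$. The variables $\xi$ and $\mu$ remain independent and uniform. Each observed indicator is now a function of $(\xi,\mu)$ that ignores a fixed coordinate of $\mu$.

Let $\hat\Phi$ be the scores of the clipped minimax estimator. For every $\xi$, the function $\mu\mapsto\hat\Phi_\lambda$ lies in one fixed set of at most $2^{|\Lambda|u^{|F|-1}}$ arrays bounded by $C$. The maximal inequality for Rademacher sums gives
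\[
E[\xi_\mu\hat\Phi_\lambda\mid\Omega]\le C\sqrt{2|\Lambda|/u},\qquad\text{whereas}\qquad E[\xi_\mu A^\xi_\mu\mid\Omega]\ge\delta .
\]
For large $u$, the conditional mean squared error at $\lambda$ is therefore at least $\delta^2/4$. Such edges make up at least $2/9$ of $\Lambda$. By \eqref{eq:sandwich},
\[
R(n)\ge\frac{\sigma'(C)\,\delta^2}{36}\,16^{-n/N_F}.
\]
Thus $R(n)\to0$ forces $n/N_F\to\infty$ for every free $F$.

\emph{The eight cases.} Each $N_F$ is one of $N$, $K$, $N^2$, $NK$ and $N^2K$, which gives the list. Consider a score in Table \ref{tab}. If no summand involves all the arguments in $F$, then rounding each summand gives uniform approximations to $\cA(t^F(u))$ by $\exp\{O(u^{|F|-1})\}$ arrays at any fixed accuracy. Hence $F$ is not free.

Conversely, the set of arguments of a summand is free. This is clear for one argument. For two or three, set any remaining argument to zero, and choose attributes so that the multipliers of $\theta$, namely $\theta'_j$, $w_k$ or $\theta'_jw_k$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, each $\theta_i$ can then produce any pattern of signs with margin $1/2$.
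\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Let $q$ be a positive integer, and let $\cP$ be a finite set of rational arrays of shape $(q,q,q)$. Let $\cB(T)$ consist of the arrays on $[T]$, bounded by $C$, all of whose reindexings to shape $(q,q,q)$ are within $1/q$ of $\cP$ in the maximum norm. This family satisfies \eqref{eq:reindex}.

Enumerate the triples $(q,\cP,\eps)$ with rational $\eps\in(0,1)$. For the $j$th triple, let $\cZ_j$ be a smallest nonempty set of arrays bounded by $C$ such that each member of $\cB(N,N,K)$ has $d_\eps\le\eps$ from one of them. Let $\pi$ be the mixture that gives weight $2^{-j}$ to the uniform distribution on $\cZ_j$. It depends only on $N$, $K$ and $C$.

Fix $\phi$ and a rational $\eps\in(0,1)$. Apart from \eqref{eq:reindex} and the bound $C$, the sufficiency argument above uses the sets $\cA(\cdot)$ only through finitely many instances of \eqref{eq:small}. These do not depend on $N$ or $K$. Choose $q$ so that $t\le(q,q,q)$ and $2/q\le\eps'/2$ in all of them. Choose $\cP$ within Hausdorff distance $1/q$ of $\cA(q,q,q)$ in the maximum norm.

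Then $\cA(T)\subset\cB(T)$ for all $T$. In each instance of \eqref{eq:small}, every member of $\cB(t)$ is within $2/q$ of $\cA(t)$, so $\cB(t)$ has an $(\eps'|t|,\eps',0)$-cover. The same induction therefore gives a $(bn_\phi,\eps,\eps)$-cover of $\cB(N,N,K)$. If $j$ is the index of $(q,\cP,\eps)$, Lemma \ref{lem:mixture} yields
\[
\sup_{x^*}E\,L(\hat M,M^*)\le\frac{j\log2+bn_\phi}n+C^2\eps .
\]
Neither $j$ nor $b$ depends on $N$ or $K$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:slice} and \ref{cor:bilinear}]
We use a bound of the type given by \citet{ss}. Suppose that $H\subset[a]\times[b]$ is $\delta$-shattered by matrices $(\langle f_i,g_j\rangle)$ with $\|f_i\|,\|g_j\|\le U$. For uniform signs $\xi$, Grothendieck's inequality and the maximal inequality give
\[
\delta|H|\le E\sup_{f,g}\sum_H\xi_{ij}\langle f_i,g_j\rangle
\le cU^2E\max_{\alpha_i,\alpha'_j=\pm1}\sum_H\xi_{ij}\alpha_i\alpha'_j
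\le cU^2\sqrt{(a+b)|H|}.
\]
Hence
\begin{equation}\label{eq:groth}
|H|\le cU^4(a+b)/\delta^2 .
\end{equation}

For Corollary \ref{cor:slice}, order the sides of $t$ as $t_{(1)}\ge t_{(2)}\ge t_{(3)}$, and write $V=V(t,\sqrt{|t|/n})$. Apply \eqref{eq:groth} to each of the $t_{(3)}$ slices of size $t_{(1)}\times t_{(2)}$. This gives $V\le cU^4n/t_{(2)}$. Also $V\le|t|\le t_{(1)}t_{(2)}^2$. Therefore $V^3\le cU^8n^2(N+K)$, and Theorem \ref{thm:upper} applies.

For Corollary \ref{cor:bilinear}, we may assume $t_1\ge t_2$ by transposition. Apply \eqref{eq:groth} to the matrix $\langle\theta_i,W_k\theta'_j\rangle$ with rows $i$ and columns $(j,k)$. This gives $V\le cn(t_1+t_2t_3)/|t|$. If $t_1\ge t_2t_3$, then $V^2\le|t|V\le cnN$. Otherwise $V\le cn/t_1$ and $V\le t_1^2K$, so $V^3\le cn^2K$. This proves the upper bound on $m_\phi(n)$.

For the first term of the lower bound, let $q=\lfloor\sqrt{n/N}\rfloor\le N\vee K$. Take the shape $(N,q,1)$ or $(N,1,q)$, whichever is at most $(N,N,K)$. Choose attributes so that the vectors $W_k\theta'_j$ are $e_1,\ldots,e_q$. Heads with coordinates $\pm q^{-1/2}$ in these directions shatter the entire box at scale $q^{-1/2}\ge\sqrt{Nq/n}$. Thus $m_\phi(n)\ge Nq\ge\sqrt{Nn}/2$.

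For the second term, recall that for an absolute constant $c_1\ge1$, at least half of the $q\times q$ sign matrices have operator norm at most $c_1\sqrt q$. By the Sauer--Shelah lemma, they realize every sign pattern on some set of $\lfloor q^2/2\rfloor$ positions. Take $\theta_i=\theta'_i=e_i$, and let each $W_k$ be such a matrix divided by $c_1\sqrt q$. Then
\[
V\big((q,q,K),\ 1/(c_1\sqrt q)\big)\ge K\lfloor q^2/2\rfloor .
\]
For $q=\lfloor\{n/(c_1^2K)\}^{1/3}\rfloor\le N$, this scale is at least $\sqrt{q^2K/n}$. If $q\ge2$, we get $m_\phi(n)\ge cK^{1/3}n^{2/3}$. If $q<2$, then $n\le8c_1^2K$, and the shape $(1,1,K)$ gives $m_\phi(n)\ge K$, which suffices. The statement on $R(n)$ follows from Corollary \ref{cor:main}, since $m_\phi(n)/\log(2n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mle}]
All true scores equal one. Call an observed edge isolated if no other observed edge of the same relation has the same head or the same tail. An observed edge fails to be isolated with probability at most $2N\gamma=2n/(NK)\to0$.

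Set $\theta_i=e_i$ and $W_k=\sum(2Y_{ijk}-1)e_ie_j^T$, with the sum over the isolated edges of relation $k$. Each $W_k$ is a signed partial permutation matrix, so this parameter is in $\Theta$. Relative to the truth, its log-likelihood gains one at each isolated edge with $Y_\lambda=0$, is unchanged at the other isolated edges, and loses at most one at each remaining observed edge. The total gain is at least $\{\sigma(-1)-o_P(1)\}n$, and $\sigma(-1)>1/4$.

Now let $\eta=1/30$, and let $x$ be any parameter for which $1-\Phi_\lambda(x)$ has average at most $\eta^2$. For some $(j,k)$, the vector $z=W_k\theta_j$ satisfies $N^{-1}\sum_i(1-\theta_i^Tz)\le\eta^2$. Put $a_i=\|\theta_i-z\|$ and $b_k=1-z^TW_kz$, which lie in $[0,2]$. Since $a_i^2\le2(1-\theta_i^Tz)$, the average of $a_i$ is at most $\sqrt2\eta$. For all $i,j,k$,
\[
|1-\Phi_{ijk}(x)-b_k|\le a_i+a_j,
\]
so the average of $b_k$ is at most $4\eta$. The log-likelihood of an edge is $1$-Lipschitz in its score. The gain of $x$ over the truth is therefore at most
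\[
\sum_{(i,j,k)\in\cS}(a_i+a_j+b_k)\le7\eta n+2\Delta .
\]
Here $\Delta$ is the total absolute deviation from their means of the numbers of observed edges with each head, each tail and each relation. It does not depend on $x$, and $E\Delta\le2\sqrt{nN}+\sqrt{nK}=o(n)$.

Since $7\eta<1/4$, with probability tending to one no such $x$ maximizes the likelihood. Every maximizer then has mean squared error at least $\eta^4$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\end{document}
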